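\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rr}{\rho_{\mathrm{rand}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\title{\bf Optimal Volume Bounds for Two-dimensional Projections of Linear Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The McCormick relaxation of a product $xy$ can be strengthened once a polygon is known that contains the projection of the linear relaxation onto $x$ and $y$. Müller, Serrano, and Gleixner compute such a polygon by bound tightening and four further linear programs (LPs), and prove that the projection fills at least half of it. We show that a different choice of the four LPs guarantees $3/4$, with the same number of inequalities. More generally, for every even $k\ge2$, we obtain the quotient $\cos^2(\pi/(k+2))$ from $k$ LPs that depend only on the bounds of $x$. This is exactly the best guarantee of any deterministic method that explores the projection with $k$ LPs after bound tightening, even if the LPs are chosen adaptively. For odd $k$, the best guarantee lies $\Theta(k^{-4})$ below the same expression. If all eight LPs may be chosen freely, the optimal constant is $(2+\sqrt2)/4>0.853$. Finally, randomization reduces the asymptotic loss by a factor of exactly three.
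\end{abstract}

\section{Introduction}

We consider linear relaxations of nonconvex mixed-integer programs that contain constraints of the form
\begin{equation*}
  w=xy,\qquad \ell_x\le x\le u_x,\qquad \ell_y\le y\le u_y.
\end{equation*}
Spatial branch-and-bound solvers replace the equation by the inequalities of McCormick~\cite{McCormick}, which use only the four bounds. The remaining constraints often confine $(x,y)$ to a much smaller set. Let $\X=\{z\mid Az\le d\}$ be the current relaxation, where $x$ and $y$ are two coordinates of $z$, and let
\begin{equation*}
  K:=\{(x,y)\mid z\in\X\}
\end{equation*}
be its projection. Throughout, $K$ is a bounded convex polygon with nonempty interior. The envelopes of $xy$ over any polygon $P\supseteq K$ give valid inequalities. Since $K$ may have exponentially many edges, one looks for a simple $P$ that is close to $K$ and can be found with few LPs.

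Müller, Serrano, and Gleixner~\cite{MSG} first minimize and maximize $x$ and $y$ over $\X$. This step is known as optimization-based bound tightening (OBBT). Four more LPs then shoot rays from the center of the resulting box to its corners, and each contributes at most one inequality to $P$. Their Theorem~1 states that
\begin{equation}\label{eq:half}
  \frac{\Vol(K)}{\Vol(P)}\ge\frac12,
\end{equation}
and that no larger constant holds for this construction.

Their extremal example suggests how to do better. It is the rhombus
\begin{equation*}
  K=\conv\{(0,0),\ (\tfrac a2,1-\tfrac a2),\ (1,1),\ (1-\tfrac a2,\tfrac a2)\}
\end{equation*}
with $a$ tending to $1$. Every ray ends in a vertex of $K$, so none of the edges has to be found. Suppose instead that we fix $x$ to $1/4$ and to $3/4$, and minimize and maximize $y$ each time. For $1/2<a<1$, these four LPs return the four edges of $K$. This raises the question of which LPs should be solved, and what a given number of them can guarantee.

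Our first contribution is a scheme based on such parallel slices. For even $N\ge4$, it uses the two OBBT LPs for $x$ and $N-2$ further LPs, and it guarantees the quotient $\cos^2(\pi/N)$. Table~\ref{table} compares it with~\eqref{eq:half}. Second, we prove that no deterministic method with the same budget does better, whatever objectives and side constraints in $x$ and $y$ it uses. Last, we determine the optimal guarantee up to $O(N^{-4})$ for odd budgets, and up to $O(N^{-3})$ for randomized methods.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
method & OBBT LPs & further LPs & guaranteed quotient\\
\midrule
rays~\cite{MSG} & 4 & 4 & $1/2$\\
\midrule
slices & 2 & 2 & $1/2$\\
slices & 4 & 4 & $3/4$\\
slices & 2 & 6 & $(2+\sqrt2)/4$\\
slices & 2 or 4 & $k$ even & $\cos^2(\pi/(k+2))$\\
\bottomrule
\end{tabular}
\caption{Worst-case volume quotients. Each LP contributes at most one inequality to $P$. All rows for slices are optimal by Corollary~\ref{cor:exact}.}
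\label{table}
\end{table}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:slices} presents the slicing scheme and its volume bound, and Section~\ref{sec:limits} proves its optimality. Section~\ref{sec:extensions} treats odd budgets and randomization. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Three lines of work are relevant: the use of planar domains in global optimization, existence theorems for approximating polygons, and algorithms that approximate convex functions from few evaluations.

\paragraph{Projections for bilinear terms}
Locatelli~\cite{Locatelli} computes the envelopes of $xy$ over a convex polygon. His algorithm is combined with projections in~\cite{MSG}. More recently, Göß et al.~\cite{Goess} extended the envelope computation to nonconvex polygons and constructed orthogonal polygons that relax two-dimensional projections. Zhu, He, and Tawarmalani~\cite{Zhu} work with axis-aligned approximations of the domain. We are not aware of an improvement of~\eqref{eq:half} in this literature.

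\paragraph{Inscribed and circumscribed polygons}
Sas~\cite{Sas} showed that ellipses are the hardest planar convex bodies to approximate in area by inscribed $N$-gons. He parametrizes the boundary so that the abscissa is the cosine of the parameter, and averages over shifts of equally spaced parameters. We borrow both the cosine spacing and the random shift. Fejes Tóth~\cite{Fejes} proved that for $N\ge5$ a convex body of area one lies in an $N$-gon of area at most $\frac{N-2}{\pi}\tan\frac{\pi}{N-2}$.

The closest result to ours is due to Lázár~\cite{Lazar}: every planar convex body has an inscribed and a circumscribed $N$-gon whose areas have quotient at least $\cos^2(\pi/N)$. Thus our constant is classical as an existence statement about a fully known body. Theorem~\ref{thm:volume} shows that, for even $N$, it can be reached for an unknown body by inspecting only $N$ boundary points, with no control over the supporting lines returned there.

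\paragraph{Sandwich algorithms}
Burkard, Hamacher, and Rote~\cite{BHR} and Rote~\cite{Rote} enclose a convex function between chords and tangents, with an error that decreases quadratically in the number of evaluations. For the absolute error in area, optimal rules were given by Sonnevend~\cite{Sonnevend} and by Guérin, Marcotte, and Savard~\cite{GMS}. With $n-1$ evaluations, they divide the area of an initial triangle of uncertainty by $n^2$. Applied to the four corners of the parallelogram in Section~\ref{sec:odd}, this bound gives the quotient $(1+16/N^2)^{-1}$ with $N=4n$ LPs. The order $N^{-2}$ is therefore known. Our results give the exact value for even $N$, and in particular replace the asymptotic constant $16$ by the optimal constant $\pi^2$.

\section{Projected relaxations from parallel slices}\label{sec:slices}

Assume that OBBT has been applied to $x$. Then we know the range $[\ell_x,u_x]$ of $x$ on $K$ and a point of $K$ above each of its endpoints. We write
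\begin{equation*}
  K=\{(x,y)\mid \ell_x\le x\le u_x,\ g(x)\le y\le f(x)\},
\end{equation*}
where $f$ is concave, $g$ is convex, and both are piecewise linear.

\subsection{Computing slices with linear programming}

For $\xi\in(\ell_x,u_x)$, the \emph{upper} and \emph{lower slice LPs} are
\begin{equation*}
  f(\xi)=\max\{y\mid z\in\X,\ x=\xi\},\qquad
  g(\xi)=\min\{y\mid z\in\X,\ x=\xi\}.
\end{equation*}
Let $\mu$ and $\nu$ be optimal dual multipliers of the equation $x=\xi$ in these two LPs. By LP duality, the \emph{cuts}
\begin{equation}\label{eq:cuts}
  y\le f(\xi)+\mu(x-\xi),\qquad y\ge g(\xi)+\nu(x-\xi)
\end{equation}
are valid for $K$. We cannot prescribe their slopes, but the midpoint rule gives a bound in which the slopes do not appear. For a partition $\Pi$ of $[\ell_x,u_x]$ into intervals $J$ with lengths $|J|$ and midpoints $\xi_J$, put
\begin{equation*}
  M_\Pi(f):=\sum_{J\in\Pi}|J|\,f(\xi_J).
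\end{equation*}

\begin{lemma}\label{lem:midpoint}
Let $\Pi^+$ and $\Pi^-$ be two partitions of $[\ell_x,u_x]$. Let $P$ be described by the bounds on $x$, the upper cuts at the midpoints of $\Pi^+$, and the lower cuts at the midpoints of $\Pi^-$. Then
\begin{equation*}
  \Vol(P)\le M_{\Pi^+}(f)-M_{\Pi^-}(g).
\end{equation*}
\end{lemma}

\begin{proof}
On each $J\in\Pi^+$, let $U(x)$ be the right-hand side of the upper cut at $\xi_J$. Define $L(x)$ in the same way from $\Pi^-$ and the lower cuts. Then $L\le g\le f\le U$, and $P$ lies between the graphs of $L$ and $U$. Hence $\Vol(P)\le\int U-\int L$. The integral of an affine function over $J$ is $|J|$ times its value at $\xi_J$, so the two integrals are $M_{\Pi^+}(f)$ and $M_{\Pi^-}(g)$.
\end{proof}

\subsection{Volume bound}

The primal solutions of the slice LPs span a polygon inside $K$, whose area is bounded below by the trapezoidal rule. We place the slices so that the trapezoidal weights and the midpoint weights are proportional.

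\begin{theorem}\label{thm:volume}
Let $N=2m\ge4$, and let $P$ be described by $\ell_x\le x\le u_x$ and the $N-2$ cuts~\eqref{eq:cuts} at
\begin{equation*}
  \xi_r=\frac{\ell_x+u_x}{2}+\frac{u_x-\ell_x}{2}\cos\frac{r\pi}{m},
  \qquad r=1,\ldots,m-1.
\end{equation*}
Let $Q\subseteq K$ be the convex hull of the points returned by these slice LPs and by the two OBBT LPs for $x$. Then, for every choice of optimal primal and dual solutions,
\begin{equation*}
  \frac{\Vol(K)}{\Vol(P)}\ge\frac{\Vol(Q)}{\Vol(P)}\ge\cos^2\frac{\pi}{N}.
\end{equation*}
\end{theorem}

\begin{proof}
After an affine change of $x$, we have $[\ell_x,u_x]=[-1,1]$. Put $\alpha=\pi/N$, so that $\xi_r=\cos 2r\alpha$, and use this formula also for $r=0$ and $r=m$. For $0<r<m$, let $h_r=f(\xi_r)-g(\xi_r)$.

First, we bound $\Vol(Q)$. The set $Q$ contains a vertical segment of length $h_r$ above each interior node $\xi_r$, and a point above each of $\xi_0=1$ and $\xi_m=-1$. It therefore contains the trapezoids and the two triangles between consecutive nodes. Summing their areas gives
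\begin{equation}\label{eq:inner}
  \Vol(Q)\ge\sum_{r=1}^{m-1}\frac{\xi_{r-1}-\xi_{r+1}}{2}\,h_r
  =\sin2\alpha\sum_{r=1}^{m-1}h_r\sin2r\alpha.
\end{equation}

Next, we bound $\Vol(P)$. The numbers
\begin{equation*}
  b_r:=\frac{\cos(2r+1)\alpha}{\cos\alpha},\qquad r=0,\ldots,m-1,
\end{equation*}
decrease from $b_0=1$ to $b_{m-1}=-1$. For $r=1,\ldots,m-1$, the addition formulas give
\begin{equation*}
  \frac{b_{r-1}+b_r}{2}=\xi_r,\qquad b_{r-1}-b_r=2\tan\alpha\,\sin2r\alpha.
\end{equation*}
Thus the intervals $[b_r,b_{r-1}]$ partition $[-1,1]$ and have the interior nodes as midpoints. By Lemma~\ref{lem:midpoint},
\begin{equation}\label{eq:outer}
  \Vol(P)\le2\tan\alpha\sum_{r=1}^{m-1}h_r\sin2r\alpha.
\end{equation}
The sums in~\eqref{eq:inner} and~\eqref{eq:outer} agree, and $\sin2\alpha/(2\tan\alpha)=\cos^2\alpha$.
\end{proof}

For $N=6$, the slices lie at one quarter and three quarters of the range of $x$. Intersecting $P$ with the bounds on $y$ can only increase the quotient. We therefore obtain $3/4$ in place of~\eqref{eq:half}, with four LPs after OBBT and at most four inequalities besides the box.

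\begin{remark}
No fixed finite set of rays from the center of the box improves~\eqref{eq:half}. Normalize the box to $[-1,1]^2$ and let $S_\varepsilon$ be its intersection with the strip $|x-y|\le\varepsilon$. Let $K_\varepsilon$ be the convex hull of $\pm(1,1)$, $\pm(\varepsilon/2,-\varepsilon/2)$, and the points where the rays leave $S_\varepsilon$. Each ray may return an edge of $S_\varepsilon$ as its inequality, in which case $P\supseteq S_\varepsilon$. Rays that do not follow the diagonal $x=y$ leave $S_\varepsilon$ within distance $O(\varepsilon)$ of the origin. Hence $\Vol(K_\varepsilon)/\Vol(S_\varepsilon)\to1/2$ as $\varepsilon\to0$.
\end{remark}

\subsection{Computational aspects}

A slice LP is an OBBT LP for $y$ in which $x$ is fixed through its bounds. It needs no additional row, and the slope of the cut is the reduced cost of $x$. All nodes are known once $x$ has been tightened, so the slice LPs can be solved in parallel. Moreover, $Q$ is available explicitly, and $\Vol(Q)/\Vol(P)$ certifies the quality reached on the instance at hand.

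The separation and propagation routines of~\cite{MSG} accept any explicitly given convex polygon and can therefore be used with $P$. Our comparison concerns worst cases. We do not claim that slices beat rays on every instance, and we have not carried out computational experiments.

\section{Limits of LP-based projection}\label{sec:limits}

The scheme above ignores the outcome of each slice LP when choosing the next one, and it uses only one objective direction. To show that nothing is lost by this, we specify a general class of methods.

\begin{definition}
A \emph{planar LP} has the form
\begin{equation*}
  \max\{c_1x+c_2y\mid z\in\X,\ (x,y)\in R\},
\end{equation*}
where $R\subseteq\R^2$ is a polyhedron. An \emph{answer} contains a set $H\supseteq K$ that is a closed half-plane or all of $\R^2$. If the LP is feasible, it also contains a point $p\in K\cap R$ that is optimal over $H\cap R$. Otherwise, we require $H\cap R=\emptyset$.
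\end{definition}

Such an answer always exists. One obtains $H$ by aggregating the rows of $Az\le d$ with optimal dual multipliers or with Farkas multipliers. OBBT LPs, slice LPs, and the ray LPs of~\cite{MSG} are all planar.

A \emph{method} learns about $K$ only through answers to planar LPs, which it may choose adaptively. It outputs a polygon $P$ with any number of edges, and $P\supseteq K$ must hold for every $K$ and all answers. Its \emph{guarantee} is the infimum of $\Vol(K)/\Vol(P)$ over all $K$ and all answers. We denote the supremum of the guarantees by
\begin{itemize}
\item $\rho(k)$ for deterministic methods that solve the four OBBT LPs and then at most $k$ more,
\item $\bar\rho(N)$ for deterministic methods that solve at most $N$ planar LPs in total.
\end{itemize}
The value $\rr(k)$ is defined like $\rho(k)$, but for randomized methods. Their output must always contain $K$, and their guarantee is the infimum of the expected quotient over all $K$ and all rules for choosing answers.

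\begin{theorem}\label{thm:limits}
Let $k\ge2$, $N=k+2$, and $S(m):=\frac m2\sin\frac\pi m$. Then
\begin{equation}\label{eq:limit}
  \rho(k)\le\frac{S(\lfloor N/2\rfloor)+S(\lceil N/2\rceil)}{N\tan(\pi/N)}\le\cos^2\frac\pi N.
\end{equation}
Furthermore, $\bar\rho(N)\le\cos^2\frac\pi N$ and $\rr(k)\le\frac\pi N\cot\frac\pi N$.
\end{theorem}

\begin{proof}
We use two classical facts about the unit disc. The convex hull of at most $N$ of its points has area at most $\frac N2\sin\frac{2\pi}N$. An intersection of at most $N$ half-planes containing it has area at least
\begin{equation*}
  \Lambda:=N\tan\frac\pi N.
\end{equation*}
The quotient of these two numbers is $\cos^2(\pi/N)$.

First, we construct a polygon for which OBBT reveals only two points. Fix $\gamma\in(0,1)$, an integer $n\ge2$ with $\cos\frac{\pi}{2n}\ge\gamma$, and
\begin{equation*}
  0<\varepsilon<\min\Bigl\{\tan\frac{\pi}{2n},\ \frac{1-\gamma}{\Lambda}\Bigr\}.
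\end{equation*}
Introduce coordinates $(s,t)$ by $x=s-\varepsilon t$ and $y=s+\varepsilon t$. We measure all areas in these coordinates, which does not affect quotients. Let $D$ be the regular $2n$-gon inscribed in the unit circle of the $(s,t)$-plane with $(\pm1,0)$ among its vertices. It contains the disc of radius $\gamma$ about the origin and satisfies $|s|+|t|\tan\frac{\pi}{2n}\le1$. Hence it lies in the box
\begin{equation*}
  B:=\{|x|\le1,\ |y|\le1\}=\{|s|+\varepsilon|t|\le1\}.
\end{equation*}
The points $(s,t)=(\pm1,0)$ are opposite corners of $B$. We answer the OBBT LPs with these two points and the four sides of $B$. Every further LP receives an arbitrary answer for $K=D$.

Let $I$ be the convex hull of all returned points and $O$ the intersection of all returned sets $H$, so that $I\subseteq D\subseteq O$. The same answers are correct for every polygon $K$ with $I\subseteq K\subseteq O$. Taking $K=\conv(D\cup\{q\})$ for $q\in O$ shows that the output contains $O$. On the other hand, $K$ can be chosen with area arbitrarily close to $\Vol(I)$. The guarantee of a deterministic method is therefore at most $\Vol(I)/\Vol(O)$.

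\begin{claim}\label{claim:outer}
$\Vol(O)\ge\gamma^2\Lambda$.
\end{claim}
\begin{proof}
Let $W$ be the intersection of the strip $|s|\le\gamma$ with the sets $H$ returned after OBBT. It is an intersection of at most $N$ half-planes that contain the disc of radius $\gamma$, so $\Vol(W)\ge\gamma^2\Lambda$. By the choice of $\varepsilon$, every point of $W$ with $|t|\le\Lambda$ lies in $B$, and hence in $O$. If this covers all of $W$, we are done. Otherwise, $W$ contains a point with $|t|=\Lambda$. Together with $(\pm\gamma,0)$, it spans a triangle in $O$ of area $\gamma\Lambda\ge\gamma^2\Lambda$.
\end{proof}

\begin{claim}\label{claim:inner}
$\Vol(I)\le S(\lfloor N/2\rfloor)+S(\lceil N/2\rceil)\le\frac N2\sin\frac{2\pi}N$.
\end{claim}
\begin{proof}
Repeating points if necessary, we may assume that $I$ is spanned by $(\pm1,0)$, by $j$ points of the closed upper half-disc, and by $k-j$ points of the closed lower half-disc. Since $I$ contains the whole horizontal diameter, its upper part is spanned by $(\pm1,0)$ and the $j$ upper points. Moving these points radially to the circle can only enlarge that part. It then has area $\frac12\sum_{r=0}^{j}\sin\theta_r$, with nonnegative central angles $\theta_r$ that sum to $\pi$. By concavity of the sine, this is at most $S(j+1)$. Likewise, the lower part has area at most $S(k-j+1)$.

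The two arguments of $S$ are positive integers with sum $N$. Since
\begin{equation}\label{eq:S}
  S''(m)=-\frac{\pi^2}{2m^3}\sin\frac\pi m\le0\qquad\text{for }m\ge1,
\end{equation}
the sum of the two values is largest for the most balanced split, and it is at most $2S(N/2)$.
\end{proof}

Letting $\gamma\to1$ in the two claims proves~\eqref{eq:limit}. For a randomized method, keep $K=D$. Every run outputs a polygon containing $O$, so by Claim~\ref{claim:outer} every run has quotient at most $\pi/(\gamma^2\Lambda)$. This gives the bound on $\rr(k)$.

Finally, consider a deterministic method with $N$ unrestricted planar LPs, and answer all of them for $K=D$. The two classical facts apply directly to $I$ and $O$ and give $\Vol(I)/\Vol(O)\le\gamma^{-2}\cos^2(\pi/N)$. Letting $\gamma\to1$ proves the bound on $\bar\rho(N)$.
\end{proof}

Theorems~\ref{thm:volume} and~\ref{thm:limits} together settle all even budgets.

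\begin{corollary}\label{cor:exact}
For every even $k\ge2$,
\begin{equation*}
  \rho(k)=\bar\rho(k+2)=\cos^2\frac{\pi}{k+2}.
\end{equation*}
In particular, $\rho(4)=3/4$ and $\bar\rho(8)=(2+\sqrt2)/4$.
\end{corollary}

\section{Odd budgets and random slices}\label{sec:extensions}

Theorem~\ref{thm:volume} spends the same number of LPs on the upper and the lower boundary, at fixed positions. We now relax each of these two features.

\subsection{Odd budgets}\label{sec:odd}

Discarding one LP from an odd budget leaves a gap of order $N^{-3}$ to the bound~\eqref{eq:limit}. To reduce it, we distribute the LPs adaptively over four triangles. We need a local form of Theorem~\ref{thm:volume}. Its limit for $\alpha\to0$ is the factor $n^{-2}$ of~\cite{Sonnevend,GMS}.

\begin{lemma}\label{lem:triangle}
Let $\Delta$ be a nondegenerate triangle with vertices $p$, $q$, and $v$, where $p,q\in K$ and the lines $pv$ and $qv$ support $K$. Let $n\ge1$ be an integer and $0<\alpha<\pi/(2n)$. Then $n-1$ planar LPs yield valid inequalities for $K$ such that the part $P_\Delta$ of $\Delta$ satisfying them obeys
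\begin{equation*}
  \cos^2\alpha\,\Vol(P_\Delta)-\Vol(K\cap\Delta)\le\sin^2\alpha\,\cot^2(n\alpha)\,\Vol(\Delta).
\end{equation*}
\end{lemma}

\begin{proof}
Put $\beta=n\alpha$. The statement is invariant under affine maps, so we may assume
\begin{equation*}
  p=(-\sin\beta,0),\qquad q=(\sin\beta,0),\qquad v=(0,\sin\beta\tan\beta).
\end{equation*}
Then $\Vol(\Delta)=\sin^2\beta\tan\beta$. Let $\varphi_r=2r\alpha-\beta$ and $\xi_r=\sin\varphi_r$ for $r=0,\ldots,n$. In these coordinates, solve the upper slice LPs at $\xi_1,\ldots,\xi_{n-1}$, with values $h_1,\ldots,h_{n-1}$. The points $(\xi_r,h_r)$ lie in $K\cap\Delta$, because $K$ contains the segment $pq$ and lies below the other two sides. As in~\eqref{eq:inner},
\begin{equation*}
  \Vol(K\cap\Delta)\ge\sin2\alpha\sum_{r=1}^{n-1}h_r\cos\varphi_r.
\end{equation*}

Now let $b_r=\sin(\varphi_r+\alpha)/\cos\alpha$ for $r=0,\ldots,n-1$. The interval $[b_{r-1},b_r]$ has midpoint $\xi_r$ and length $2\tan\alpha\cos\varphi_r$. As in Lemma~\ref{lem:midpoint}, the part of $P_\Delta$ above it has area at most $h_r$ times this length. The two remaining intervals $[-\sin\beta,b_0]$ and $[b_{n-1},\sin\beta]$ both have length $\cos\beta\tan\alpha$. Above each of them, $\Delta$ has area $\frac12\tan\beta\,(\cos\beta\tan\alpha)^2$. Hence
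\begin{equation*}
  \Vol(P_\Delta)\le\sin\beta\cos\beta\tan^2\alpha+2\tan\alpha\sum_{r=1}^{n-1}h_r\cos\varphi_r.
\end{equation*}
Multiply this by $\cos^2\alpha$ and subtract the previous estimate. The sums cancel, and what remains is $\sin^2\alpha\sin\beta\cos\beta=\sin^2\alpha\cot^2\beta\,\Vol(\Delta)$.
\end{proof}

For $N\ge4$, let $n_1\ge\cdots\ge n_4$ be the integers with sum $N$ and $n_1-n_4\le1$. Define $\alpha_N\in(0,\pi/(2n_1))$ by
\begin{equation}\label{eq:alpha}
  \sum_{i=1}^4\cot^2(n_i\alpha_N)=4.
\end{equation}
There is exactly one solution. Indeed, the sum decreases strictly from infinity on this interval. At the right endpoint, its first term vanishes and the others are at most one, since $n_i\ge n_1/2$.

\begin{theorem}\label{thm:odd}
For every $k\ge2$ and $N=k+2$, we have $\rho(k)\ge\cos^2\alpha_N$. As $k\to\infty$ through odd integers,
\begin{equation}\label{eq:odd}
  \frac{2\pi^2-o(1)}{N^4}\le\cos^2\frac\pi N-\rho(k)\le\frac{3\pi^3+o(1)}{N^4}.
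\end{equation}
\end{theorem}

\begin{proof}
Let $p$ and $q$ be the points returned by OBBT for $x$. Use two LPs to minimize and maximize a nonzero linear function that is constant on the segment $pq$. Together with the bounds on $x$, this encloses $K$ in a parallelogram $P_0$. The segment $pq$ is parallel to two sides of $P_0$, so the four known points span a polygon $Q_0\subseteq K$ with half the area of $P_0$. The rest of $P_0$ consists of four corner triangles $\Delta_1,\ldots,\Delta_4$ of total area $\Vol(Q_0)$. We number them by nonincreasing area.

Apply Lemma~\ref{lem:triangle} with $n=n_i$ and $\alpha=\alpha_N$ to each $\Delta_i$ of positive area. Let $P$ be the part of $P_0$ satisfying all resulting inequalities. We have used at most $2+\sum_i(n_i-1)=k$ LPs after OBBT. The sequences $\Vol(\Delta_i)$ and $\cot^2(n_i\alpha)$ are oppositely ordered. Chebyshev's sum inequality and~\eqref{eq:alpha} therefore give
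\begin{equation*}
  \sum_{i=1}^4\cot^2(n_i\alpha)\Vol(\Delta_i)\le\sum_{i=1}^4\Vol(\Delta_i)=\Vol(Q_0).
\end{equation*}
Both $P$ and $K$ contain $Q_0$ and lie in $P_0$. Consequently,
\begin{equation*}
  \cos^2\alpha\,\Vol(P)-\Vol(K)
  \le-\sin^2\alpha\,\Vol(Q_0)+\sin^2\alpha\sum_{i=1}^4\cot^2(n_i\alpha)\Vol(\Delta_i)\le0.
\end{equation*}
This proves the first statement.

Now let $N$ be odd and write $n_i=N/4+e_i$. Then $\sum_ie_i=0$ and $\sum_ie_i^2=3/4$. For a constant $c$, put $\alpha=\pi/N+c/N^3$. The numbers $s_i=n_i\alpha-\pi/4$ satisfy $s_i=\pi e_i/N+O(N^{-2})$ and $\sum_is_i=c/N^2$. From $\cot^2(\pi/4+s)=1-4s+8s^2+O(|s|^3)$, we obtain
\begin{equation*}
  \sum_{i=1}^4\cot^2(n_i\alpha)=4+\frac{6\pi^2-4c}{N^2}+O(N^{-3}).
\end{equation*}
By monotonicity, $\alpha_N=\pi/N+(3\pi^2/2+o(1))/N^3$. This yields the right inequality in~\eqref{eq:odd}.

For the left inequality, Taylor's theorem and~\eqref{eq:S} give
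\begin{equation*}
  S\Bigl(\frac{N-1}2\Bigr)+S\Bigl(\frac{N+1}2\Bigr)=2S\Bigl(\frac N2\Bigr)-\frac{2\pi^3+o(1)}{N^4}.
\end{equation*}
Insert this into~\eqref{eq:limit} and use $N\tan(\pi/N)\to\pi$.
\end{proof}

For example, Theorems~\ref{thm:limits} and~\ref{thm:odd} give $0.570<\rho(3)<0.633$. Thus three LPs after OBBT already suffice to improve~\eqref{eq:half}.

\subsection{Random slices}

The worst case for a deterministic method is a polygon whose vertices are exactly the inspected points. A random shift of the slices prevents this. The resulting bound is an algorithmic counterpart of the existence theorem of Fejes Tóth~\cite{Fejes} and has the same leading term.

\begin{theorem}\label{thm:random}
For every $k\ge3$,
\begin{equation*}
  \Bigl(1+\frac{\pi^2}{3(k-2)^2}\Bigr)^{-1}\le\rr(k)\le\frac{\pi}{k+2}\cot\frac{\pi}{k+2}.
\end{equation*}
In particular, $1-\rr(k)=\frac{\pi^2}{3k^2}+O(k^{-3})$, whereas $1-\rho(k)=\frac{\pi^2}{k^2}+O(k^{-3})$.
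\end{theorem}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:limits}, and the expansion of $\rho(k)$ follows from Corollary~\ref{cor:exact} and Theorem~\ref{thm:odd}. It remains to prove the lower bound.

Normalize the range of $x$ to $[-1,1]$. Subtract an affine function of $x$ from $y$ so that the two OBBT points for $x$ become $(\pm1,0)$. Slices are preserved, and $f$ and $-g$ are now nonnegative and concave.

Let $n=k-2$, choose $\tau$ uniformly in $[0,2\pi)$, and consider the $n$ angles $\tau+2\pi r/n$ modulo $2\pi$. Almost surely, none equals $0$ or $\pi$. Let $\Pi^+$ be the partition of $[-1,1]$ whose interior breakpoints are the cosines of the angles in $(0,\pi)$. Define $\Pi^-$ from the angles in $(\pi,2\pi)$. The two partitions have $n+2=k$ intervals in total, so the polygon $P$ of Lemma~\ref{lem:midpoint} costs $k$ LPs. We show that
\begin{equation}\label{eq:random}
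  \mathbb E\,M_{\Pi^+}(f)\le\Bigl(1+\frac{\pi^2}{3n^2}\Bigr)\int_{-1}^1f.
\end{equation}
By symmetry, the same holds for $\Pi^-$ and $-g$. Lemma~\ref{lem:midpoint} then gives $\mathbb E\Vol(P)\le(1+\pi^2/(3n^2))\Vol(K)$, and Jensen's inequality completes the proof.

The function $f$ is the sum of a nonnegative affine function and a nonnegative linear combination of the functions
\begin{equation*}
  G_a(x)=\tfrac12\bigl(1-ax-|x-a|\bigr),\qquad -1<a<1.
\end{equation*}
Here $G_a$ vanishes at $\pm1$, its slope drops by one at $a$, and $\int G_a=(1-a^2)/2$. The midpoint rule is exact for affine functions, so it suffices to prove~\eqref{eq:random} for $G_a$. Let $\delta$ be the distance from $a$ to the nearest breakpoint of $\Pi^+$, including $\pm1$. Only the interval containing $a$ contributes an error, and
\begin{equation}\label{eq:kernel}
  M_{\Pi^+}(G_a)-\int_{-1}^1G_a=\frac{\delta^2}{2}.
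\end{equation}

The event $\delta>s$ is impossible for $s\ge1-|a|$. For smaller $s\ge0$, it means that all $n$ angles avoid an arc of length
\begin{equation*}
  \int_{a-s}^{a+s}\frac{dx}{\sqrt{1-x^2}}\ge\frac{2s}{\sqrt{1-a^2}},
\end{equation*}
where we used convexity of the integrand. An arc of length $\lambda$ is avoided with probability $\max\{0,1-n\lambda/(2\pi)\}$. With $\sigma=\pi\sqrt{1-a^2}/n$, it follows that
\begin{equation*}
  \mathbb E\,\frac{\delta^2}{2}=\int_0^\infty s\,\Pr(\delta>s)\,ds
  \le\int_0^\sigma s\Bigl(1-\frac s\sigma\Bigr)ds
  =\frac{\sigma^2}{6}=\frac{\pi^2}{3n^2}\int_{-1}^1G_a.
\end{equation*}
Together with~\eqref{eq:kernel}, this proves~\eqref{eq:random}.
\end{proof}

\begin{remark}
For $k=4$, one coin toss already beats every deterministic method. Let $\Pi^+=\Pi^-$ have the single interior breakpoint $1/3$ or $-1/3$, each with probability $1/2$. The inequality $\mathbb E\,\delta^2\le(1-a^2)/4$ holds at $a=\pm1/3,\pm2/3,\pm1$. Between consecutive such points, its left side is convex in $a$ and its right side is concave, so it holds on all of $[-1,1]$. By~\eqref{eq:kernel}, $\mathbb E\Vol(P)\le\frac54\Vol(K)$, and hence $\rr(4)\ge4/5$.
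\end{remark}

\section{Conclusion}\label{sec:conclusion}

Replacing rays by parallel slices raises the volume bound of~\cite{MSG} from $1/2$ to $3/4$ without additional LPs or inequalities. For every even budget, slices at cosine-spaced nodes have the best possible guarantee among deterministic methods based on planar LPs. For odd budgets, the optimum falls short of the same formula by $\Theta(k^{-4})$, and randomization divides the leading term of the loss by three.

Two questions remain. First, we do not know the exact value of $\rho(k)$ for odd $k\ge3$, nor that of $\rr(k)$. Second, like~\eqref{eq:half}, our bounds measure the planar domain. It would be useful to have sharp guarantees for the volume of the convex hull of the graph of $xy$ over that domain, and to measure the effect of slices inside a solver.

\begin{thebibliography}{99}

\bibitem{BHR}
R.~E. Burkard, H.~W. Hamacher, and G.~Rote.
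Sandwich approximation of univariate convex functions with an application to separable convex programming.
\emph{Naval Res. Logist.} 38 (1991), 911--924.

\bibitem{Fejes}
L.~Fejes (Tóth).
Eine Bemerkung zur Approximation durch $n$-Eckringe.
\emph{Compositio Math.} 7 (1940), 474--476.

\bibitem{Goess}
A.~Göß, J.~Krause, M.~Kuchlbauer, and T.~Kuen.
On convex envelopes of bilinear terms over polygonal domains.
arXiv:2610.39826, 2026.

\bibitem{GMS}
J.~Guérin, P.~Marcotte, and G.~Savard.
An optimal adaptive algorithm for the approximation of concave functions.
\emph{Math. Program.} 107 (2006), 357--366.

\bibitem{Lazar}
D.~Lázár.
Sur l'approximation des courbes convexes par des polygones.
\emph{Acta Sci. Math. (Szeged)} 11 (1947), 129--132.

\bibitem{Locatelli}
M.~Locatelli.
Convex envelopes of bivariate functions through the solution of KKT systems.
\emph{J. Global Optim.} 72 (2018), 277--303.

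\bibitem{McCormick}
G.~P. McCormick.
Computability of global solutions to factorable nonconvex programs: Part~I.
\emph{Math. Program.} 10 (1976), 147--175.

\bibitem{MSG}
B.~Müller, F.~Serrano, and A.~Gleixner.
Using two-dimensional projections for stronger separation and propagation of bilinear terms.
\emph{SIAM J. Optim.} 30 (2020), 1339--1365. arXiv:1903.05521.

\bibitem{Rote}
G.~Rote.
The convergence rate of the sandwich algorithm for approximating convex functions.
\emph{Computing} 48 (1992), 337--361.

\bibitem{Sas}
E.~Sas.
Über eine Extremumeigenschaft der Ellipsen.
\emph{Compositio Math.} 6 (1939), 468--470.

\bibitem{Sonnevend}
G.~Sonnevend.
Optimal passive and sequential algorithms for the approximation of convex functions in $L_p([0,1]^s)$, $p=1,\infty$.
In \emph{Constructive Function Theory '81}, Sofia, 1983.

\bibitem{Zhu}
H.~Zhu, T.~He, and M.~Tawarmalani.
Axis-aligned relaxations for mixed-integer nonlinear programming.
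arXiv:2603.18458, 2026.

\end{thebibliography}

\end{document}
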